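\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}

\title{Dynamic Control of Throughput Time Distributions in Processing Networks: The Heavy Traffic Limit under Random and Discretionary Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a make-to-order system modeled as an open processing network in which routes may be random and may be chosen dynamically. The system manager sets prices and outsources, routes and sequences orders. Each product has a finite bound on its throughput time, to be met asymptotically. For a network that starts empty and has a unique nominal plan that fully loads every server, we determine which combinations of discounted cost and throughput time distributions can be guaranteed in the heavy traffic limit. They are those of a Brownian control problem in which the manager also chooses the ages at which orders receive their services. No resource pooling is assumed. For bounded, nondecreasing, left-continuous delay costs that are continuous at zero, convex or not, the asymptotically optimal cost is then the value of a finite-dimensional workload problem. When there are no routing decisions, its state space bounds the expected number of remaining visits to each buffer, and convex delay costs become holding costs given by optimal stopping of the time-reversed route. In that case the usual bound from Little's law gives the same set of queue lengths exactly when no buffer can be skipped. Otherwise it can understate the optimal cost by an arbitrarily large factor.
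\end{abstract}

\section{Introduction}

This paper studies how well the throughput times of a heavily loaded processing network can be controlled. Our starting point is \citet{AtaLi}, who consider pricing, outsourcing and scheduling in a make-to-order system that promises each product a maximum throughput time. They replace the promise by a bound on the number of orders of that product in the system, as Little's law suggests. They then pass formally to a Brownian control problem and solve it numerically.

That replacement is suited to their setting, where routes are deterministic and the orders of a product leave in the sequence in which they came. Inspections, rework, optional operations and alternative machines all allow one order to overtake another. Queue lengths then determine the mean throughput time but not its maximum or its quantiles, and it is unclear which Brownian problem one should solve. The question also arises with deterministic routes if the manager may resequence orders and is judged by the fraction that are late, which is the criterion in the simulation study of \citet{AtaLi}.

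We answer it for open networks with Markovian and discretionary routing and with service times of finite variance. We assume that the network starts empty, that a unique nominal plan loads every server fully, and that only a bounded number of services can be unfinished at once. Each product has a finite throughput time bound, which must be met asymptotically.

The central object is an \emph{age profile}, which records how many services of each type a cohort of orders still needs at each age. Theorem~\ref{thm:main} shows that the network is asymptotically equivalent to a Brownian control problem in which the manager may pick, at every instant, any age profile consistent with the current workload. The equivalence covers the discounted cost and the discounted throughput time distributions of all products at once. Theorem~\ref{thm:workload} deduces that a problem with bounded delay costs, which may be nonconvex and may jump, reduces to a workload problem with a convex holding cost on a polytope.

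When there are no routing decisions, the ingredients are explicit. The correct state constraint says that, for every buffer, the expected number of future visits by the orders now present is at most the buffer's flow rate times the throughput time bound. The least mean tardiness compatible with given queue lengths is the value of an optimal stopping problem for the route read backward. With deterministic routes and no delay costs we recover the workload problem of \citet{AtaLi}, with jumps allowed in the controls. With random routes, we give a family of systems for which the model based on Little's law predicts a cost tending to zero, while the true limiting cost tends to infinity.

The policy that attains the limit gives each order a timetable when it arrives. Almost all of the backlog waits for its release time, and only short queues form at the servers. Because successive release times of an order are spaced apart, the servers can be analyzed essentially one at a time. Our results are limit theorems, and we do not obtain a rate of convergence.

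\section{Literature Review}

Our work draws on three streams of literature. The first approximates network control problems by Brownian ones; see \citet{H88,H00} and, for the reduction to workload, \citet{HVM}. Our network structure is that of \citet{AGHS}, and \citet{AHS} give a numerical method for the resulting singular control problems. For costs that depend on queue lengths and activity levels, \citet{BG06,BG12} prove convergence of optimal values in a broad class of networks. We follow their overall scheme, using compactness for the lower bound and a simplified Brownian control for the upper bound. Their model does not follow individual orders.

The second stream concerns delays. The closest antecedent is \citet{PKH}, who give throughput time constraints an asymptotic meaning and prove asymptotic optimality for a single server. Queue length bounds are used in place of such constraints by \citet{Ata06}, \citet{CM}, \citet{RA} and \citet{AtaLi}, and in fluid networks by \citet{MVM}. Convex delay costs are treated by \citet{VM} for one server, by \citet{MS} for pooled parallel servers, and by \citet{HCM} for one station with feedback and deadlines. The idea that resequencing replaces a nonconvex delay cost by its convex hull is due to \citet{AO}, for one server. For networks under a fixed discipline, \citet{Reiman} and \citet{KLSY} describe delays in heavy traffic, and \citet{Stolyar} proves an optimality result in the large deviations regime. We know of no published heavy traffic optimality theorem for throughput times in general networks with several bottlenecks.

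The third stream supplies three ideas that we adapt. Linear programs for flows indexed by age appear in \citet{SK}, for packet networks with average capacity constraints. Releasing each hop at a scheduled time is a known way to guarantee delays in communication networks \citep{ZF,Andrews}. Finally, our explicit formulas are finite-state relatives of results on Skorokhod embedding. Proposition~\ref{prop:space} corresponds to the description of stopping distributions by \citet{Rost71}. Proposition~\ref{prop:stop} parallels the optimality of Root's embedding \citep{Rost76}, its description by optimal stopping \citep{GOZ}, and the representation of American options by \citet{EKM}. We prove what we need directly.

\section{Model}\label{sec:model}

The system sells $K$ products and has $p$ servers. Orders wait in finitely many buffers, or classes, $j\in\cJ$. Each class belongs to one product, and $\cJ_k$ is the set of classes of product $k$. For $z\in\RR^{\cJ}$ we write $|z|_k=\sum_{j\in\cJ_k}z_j$. All orders of product $k$ enter the same class, whose unit vector is the $k$th column of a matrix $E$.

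There is a finite set $\cA$ of activities. Activity $a$ is the service of an order of class $j(a)$, and product $k(a)$, by server $i(a)$. Its outcome $\chi$ is the unit vector of the order's next class, which belongs to the same product, or zero if the order is finished. Let $P_a$ be the mean of $\chi$. A class may have several activities, and choosing among them is a routing decision. If every class has exactly one activity, we say that there is \emph{no routing choice}.

We study a sequence of systems indexed by $n$. In the $n$th system a service of type $a$ takes $\sigma m_a^n/n$ units of server time. Here $\sigma>0$ has mean one and variance $v_a^2<\infty$, is independent of $\chi$, and has a law that depends only on $a$. We assume that $\sqrt n(m_a^n-m_a)$ converges for some $m_a>0$. With $e_j$ and $e_i$ denoting unit vectors, define matrices by their columns:
\[
R_a=e_{j(a)}-P_a,\qquad A_a=m_ae_{i(a)},\qquad A^n_a=m^n_ae_{i(a)},\qquad \hat A=\lim_n\sqrt n(A^n-A).
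\]

\begin{assumption}[Open Network]\label{as:open}
There is $\psi\in\RR_+^{\cJ}$ such that $\psi\cdot R_a\ge1$ for all $a$.
\end{assumption}

This says that the expected number of services of an order is bounded, however it is routed.

As in \citet{AtaLi}, pricing amounts to choosing a demand rate vector $\lambda^n(t)\in n\mathcal L$, which earns profit at rate $n\Pi(\lambda^n(t)/n)$. Orders arrive one at a time with these intensities.

\begin{assumption}[Demand]\label{as:demand}
The set $\mathcal L\subset\RR^K_+$ is bounded and convex. The function $\Pi$ is concave and twice continuously differentiable, it is maximized at an interior point $\lambda^*$, and $H=-\frac12\nabla^2\Pi(\lambda^*)$ is positive definite.
\end{assumption}

\begin{assumption}[Heavy Traffic]\label{as:ht}
The system $Rx=E\lambda^*$, $Ax\le\one$, $x\ge0$ has exactly one solution $x$, the nominal plan. It satisfies $Ax=\one$, and every class has an activity with $x_a>0$.
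\end{assumption}

Activities with $x_a>0$ are called \emph{basic}. Assumptions~\ref{as:open}--\ref{as:ht} are in force throughout. They hold in the model of \citet{AtaLi}.

The system starts empty. The manager may outsource an arriving order of product $k$ at cost $\alpha_k/\sqrt n$, where $\alpha_k>0$, and $O^n(t)$ counts the outsourced orders. She may start activity $a$ on any waiting order of class $j(a)$. A server may idle, interrupt and resume services, or share its effort among them.

A sequence of policies is \emph{admissible} if two conditions hold. First, decisions are nonanticipating: the pair $(\sigma,\chi)$ is drawn when its service starts, independently of the past and of the decision to start it. Simultaneous starts are taken one after another. Second, the number of started but unfinished services is bounded by a constant that does not depend on $n$. Randomization is allowed. Our lower bound holds even if the manager sees $(\sigma,\chi)$ as soon as it is drawn, while our policy uses it only after the service ends.

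Write $\lambda^n(t)=n\lambda^*+\sqrt n\zeta^n(t)$. Profit is lost at rate $\pi^n(\zeta^n(t))$, where $\pi^n(\zeta)=n[\Pi(\lambda^*)-\Pi(\lambda^*+\zeta/\sqrt n)]$. For an admitted order $o$, let $t_o$ be its arrival time, $k_o$ its product and $\tau_o$ its throughput time. We measure performance by
\begin{align}
J^n&=\EE\int_{[0,\infty)}e^{-rt}\Big(\pi^n(\zeta^n(t))\,dt+n^{-1/2}\alpha\cdot dO^n(t)\Big),\\
F^n_k(s)&=\frac1n\,\EE\sum_{o:\,k_o=k}e^{-rt_o}\,1\{\sqrt n\,\tau_o>s\},\qquad s\ge0,
\end{align}
where $r>0$ is the interest rate. When $J^n$ is bounded, $rF^n_k(s)/\lambda_k^*$ is asymptotically the discounted fraction of product $k$ orders whose scaled throughput time exceeds $s$.

The throughput time bound of product $k$ is $d_k/\sqrt n$, with $0<d_k<\infty$. In the spirit of \citet{PKH}, we call an admissible sequence \emph{compliant} if
\begin{equation}\label{eq:compliant}
\PP\big(\sqrt n\,\tau_o>d_{k_o}+\varepsilon\text{ for some order with }t_o\le T\big)\to0\qquad\text{for all }T,\varepsilon>0.
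\end{equation}
It is \emph{strictly compliant} if this also holds with $\varepsilon=0$.

\section{Approximating Brownian Control Problem}\label{sec:bcp}

We first define the workload. The \emph{nominal rule} chooses among the activities of a class with probabilities proportional to $x_a$. Let $G_{aj}$ be the expected number of type $a$ services that an order starting in class $j$ receives under this rule, and put
\[
M=AG,\qquad \tilde M=ME,\qquad D=A-MR.
\]
The columns of $M$ and $\tilde M$ give the expected work for each server in a waiting order and in a new order. The column $D_a$ is the change in expected work caused by using activity $a$ once in place of the nominal rule. The traffic equations of the nominal rule have a unique solution by Assumption~\ref{as:open}. Together with conditioning on the first step, they give
\begin{equation}\label{eq:facts}
RG=I,\qquad GE\lambda^*=x,\qquad \tilde M\lambda^*=\one,\qquad \sum_{a:\,j(a)=j}x_aD_a=0\quad(j\in\cJ).
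\end{equation}

Let $B$ be a $p'\times p$ matrix of full row rank whose kernel is spanned by the vectors $D_a$ with $a$ basic. It removes the directions in which work can be shifted between servers reversibly. By \eqref{eq:facts}, $\ker B\subset D\RR_+^{\cA}$. Idling and rerouting move the workload in the polyhedral cone
\[
\cK=B\big(\RR_+^p+D\RR_+^{\cA}\big).
\]
With no routing choice we have $D=0$, and we take $B=I$, so that $\cK=\RR^p_+$. The drift and covariance of the workload are
\begin{equation}\label{eq:Gamma}
\gamma=B\hat Ax,\qquad \Gamma=B\Big(\sum_k\lambda_k^*\tilde M_k\tilde M_k'+\sum_ax_aC_a\Big)B',
\end{equation}
where $C_a=v_a^2A_aA_a'+M(\operatorname{diag}(P_a)-P_aP_a')M'$. The matrix $\Gamma$ may be singular.

Next we describe how a backlog can be held. An \emph{age profile} is a nonincreasing, right-continuous function $y:[0,\infty)\to\RR^{\cA}$ such that
\begin{equation}\label{eq:profile}
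0\le y(s)\le x,\qquad Ry(s)\ge0,\qquad y_a(s)=0\ \text{ for }s\ge d_{k(a)}.
\end{equation}
One should think of a cohort of $\lambda_k^*$ orders of each product $k$. Then $y_a(s)$ is the number of type $a$ services that the cohort still needs at scaled age $s$, and $Ry(s)$ says where its orders are at that age. The set $\cY$ of age profiles is convex, and it is compact in $L^2$ by Helly's theorem. The queue lengths, workload and throughput time tails of a profile are
\begin{equation}
z(y)=R\int_0^\infty y(s)\,ds,\qquad w(y)=BMz(y)=BA\int_0^\infty y(s)\,ds,\qquad q_k(y,s)=|Ry(s)|_k .
\end{equation}
The two expressions for $w(y)$ agree because $y$ vanishes on nonbasic activities. Also, $q_k(y,s)$ is the sum over the activities of product $k$ of $y_a(s)$ times the exit probability. Hence it is nonincreasing in $s$ and at most $\lambda_k^*$.

A \emph{Brownian control} consists of a filtered probability space, a Brownian motion $\xi$ for that filtration with $\xi(0)=0$, drift $\gamma$ and covariance $\Gamma$, and progressively measurable processes $(y,\zeta,U,L)$. The profile $y(t)$ lies in $\cY$, and the pricing control $\zeta$ is locally integrable. The outsourcing control $U$ is right-continuous and nondecreasing in $\RR^K_+$. The control $L$ is right-continuous, and $L(0)$ and all increments of $L$ lie in $\cK$. With $\Theta(t)=\int_0^t\zeta$, we require that almost surely
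\begin{equation}\label{eq:state}
w(y(t))=\xi(t)+B\tilde M\big(\Theta(t)-U(t)\big)+L(t)\qquad\text{for almost all }t.
\end{equation}
The performance of the control is
\[
J=\EE\int_{[0,\infty)}e^{-rt}\big(\zeta'H\zeta\,dt+\alpha\cdot dU\big),\qquad F_k(s)=\EE\int_0^\infty e^{-rt}q_k(y(t),s)\,dt .
\]
Our main result follows; see Appendices~\ref{app:lower} and~\ref{app:upper} for its proof.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:open}--\ref{as:ht} hold and that the systems start empty.
\begin{itemize}
\item[i)] Take a compliant sequence of policies and a subsequence along which $J^n$ is bounded. Then there are a Brownian control and a further subsequence along which
\[
\liminf J^n\ge J\qquad\text{and}\qquad\liminf F^n_k(s)\ge F_k(s)\quad\text{for all }k\text{ and }s>0.
\]
\item[ii)] For every Brownian control with $J<\infty$, there is a strictly compliant sequence of policies with
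\[
\limsup J^n\le J\qquad\text{and}\qquad\limsup F^n_k(s)\le F_k(s)\quad\text{for all }k\text{ and }s>0.
\]
\end{itemize}
\end{theorem}

Note that \eqref{eq:state} restricts the profile only through its workload. In the limit, the ages of the orders are a control and not a part of the state.

\section{Workload Problem}\label{sec:workload}

Suppose now that an order of product $k$ also incurs the delay cost $c_k(\sqrt n\tau_o)/n$, discounted from its arrival time. We assume that $c_k$ is bounded, nondecreasing and left-continuous, with $c_k(0)=c_k(0+)=0$. A fixed penalty for missing a quoted lead time is one example. The total expected cost is
\[
\mathcal C^n=J^n+\sum_k\int F_k^n(s)\,dc_k(s).
\]
Define the state spaces $\cZ=z(\cY)$ and $\cW=BM\cZ$, and the effective holding cost
\begin{equation}\label{eq:h}
h(w)=\min\Big\{\sum_k\int q_k(y,s)\,dc_k(s):\ y\in\cY,\ w(y)=w\Big\},\qquad w\in\cW.
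\end{equation}
This is a linear program, so $h$ is convex even if the $c_k$ are not. The \emph{workload problem} is to choose $(\zeta,U,L)$ as in Section~\ref{sec:bcp} so as to
\begin{equation}\label{eq:EWF}
\begin{aligned}
&\text{minimize}&&\EE\int_{[0,\infty)}e^{-rt}\Big(\big(\zeta'H\zeta+h(W)\big)dt+\alpha\cdot dU\Big)\\
&\text{subject to}&&W(t)=\xi(t)+B\tilde M(\Theta(t)-U(t))+L(t)\in\cW,\qquad t\ge0.
\end{aligned}
\end{equation}
Let $V$ be its value. The results of this section are proved in Appendix~\ref{app:workload}.

\begin{theorem}\label{thm:workload}
Under the assumptions of Theorem~\ref{thm:main}, and for delay costs as above, $V$ is finite. Every compliant sequence satisfies $\liminf\mathcal C^n\ge V$, and some strictly compliant sequence satisfies $\mathcal C^n\to V$.
\end{theorem}

The next proposition identifies the state space and compares it with the set suggested by Little's law,
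\[
\cZ_{\mathrm{Little}}=\{z\ge0:\ |z|_k\le\lambda_k^*d_k\text{ for all }k\}.
\]
When there is no routing choice, we identify each class with its activity, so that $G=R^{-1}$. We then say that \emph{no class can be skipped} if an order visits every class of its product with probability one.

\begin{proposition}\label{prop:space}
We have $\cZ=\{Rv:\ Rv\ge0,\ 0\le v_a\le d_{k(a)}x_a\text{ for all }a\}\subset\cZ_{\mathrm{Little}}$. With no routing choice,
\begin{equation}\label{eq:Z}
\cZ=\{z\ge0:\ (R^{-1}z)_j\le d_kx_j\text{ for all }k\text{ and }j\in\cJ_k\},
\end{equation}
and $\cZ=\cZ_{\mathrm{Little}}$ if and only if no class can be skipped.
\end{proposition}

In particular, for deterministic routes and $c_k=0$, problem \eqref{eq:EWF} is the workload problem of \citet{AtaLi} started from zero, except that our pushing controls may jump.

To compute $h$ when there is no routing choice, let $P_{ij}$ be the probability of moving from class $i$ to class $j$. Read backward, the route of a product $k$ order is a Markov chain $\hat X$. It starts in $j\in\cJ_k$ with probability $x_j(1-\sum_iP_{ji})/\lambda_k^*$, moves from $j$ to $i$ with probability $\hat P_{ji}=x_iP_{ij}/x_j$, and is otherwise killed. For $z\in\cZ$ put
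\begin{equation}\label{eq:Psi}
g(j)=\frac{(R^{-1}z)_j}{x_j},\qquad \Psi_k(z,s)=\lambda_k^*\,\sup_\varsigma\,\EE\big[(g(\hat X_\varsigma)-s)^+\big].
\end{equation}
The supremum is over stopping times $\varsigma$, and stopping after the chain is killed pays zero. The quantity $\int_s^\infty q_k(y,u)\,du$ is $\lambda_k^*$ times the mean tardiness relative to the lead time $s$. One profile minimizes it for all lead times together.

\begin{proposition}\label{prop:stop}
Suppose that there is no routing choice, and let $z\in\cZ$.
\begin{itemize}
\item[i)] Every profile with $z(y)=z$ satisfies $\int_s^\infty q_k(y,u)\,du\ge\Psi_k(z,s)$ for all $k$ and $s\ge0$. One such profile gives equality for all $k$ and $s$. Hence, if each $c_k$ is convex on $[0,d_k]$, say $c_k(\tau)=\int(\tau-s)^+\mu_k(ds)$ there, then
\[
h(w)=\min\Big\{\sum_k\int\Psi_k(z,s)\,\mu_k(ds):\ z\in\cZ,\ Mz=w\Big\}.
\]
\item[ii)] Suppose that no class can be skipped. As $y$ ranges over the profiles with $z(y)=z$, the function $q_k(y,\cdot)/\lambda_k^*$ ranges over the tails of all distributions on $[0,d_k]$ with mean $|z|_k/\lambda_k^*$, separately for each $k$.
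\end{itemize}
\end{proposition}

In case ii), each delay cost is in effect replaced by its convex hull on $[0,d_k]$. Theorem~\ref{thm:main} also handles constraints on the fraction of late orders. For the networks of \citet{AtaLi}, with resequencing allowed, it gives the following.

\begin{corollary}\label{cor:late}
Suppose that there is no routing choice and that no class can be skipped. Fix lead times $\ell_k\in(0,d_k)$ and tolerances $\varepsilon_k\in[0,1]$. Consider the compliant sequences with $\limsup rF^n_k(\ell_k)\le\varepsilon_k\lambda_k^*$ for all $k$. The infimum of $\liminf J^n$ over them equals the value of \eqref{eq:EWF} with $h=0$ and one added requirement: $W=MZ$ for a progressively measurable process $Z$ in $\cZ_{\mathrm{Little}}$ such that
\[
r\,\EE\int_0^\infty e^{-rt}\big(|Z(t)|_k-\lambda_k^*\ell_k\big)^+dt\le\varepsilon_k\lambda_k^*(d_k-\ell_k)\qquad\text{for all }k.
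\]
\end{corollary}

Thus the effect of a tolerance depends on how late the late orders may be. A tolerance of one percent with $d_k=101\,\ell_k$ is at least as loose as doubling the lead time.

\section{Proposed Policy}\label{sec:policy}

The policy behind Theorem~\ref{thm:main}(ii) has three components: timetables for the orders, a scheduling rule for the servers, and a periodic review that sets prices, outsourcing rates and timetables.

\subsection{Timetables}

Fix an integer $N$ and a spacing $\delta>0$. We call the successive services of an order its \emph{steps}. A \emph{timetable} is a randomized rule for each product that chooses the activity $a_l$ and the release age $f_l\ge0$ of step $l$, using only the order's earlier steps and their outcomes. Step $l$ is released at time $t_o+f_l/\sqrt n$. We require
\[
f_{l+1}\ge f_l+\delta\quad(l\le N),\qquad f_l=f_{N+1}\quad(l>N).
\]
The first $N$ steps are \emph{regular}, and any later ones are \emph{express}. Let $f_{\mathrm{last}}$ be the release age of the last step, and let $\PP_k$ and $\EE_k$ refer to an order of product $k$. A timetable is \emph{nominal} if $\lambda^*_{k(a)}\EE_{k(a)}\#\{l:a_l=a\}=x_a$ for all $a$. Its \emph{held work} and its \emph{express load} are
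\[
\bar w=\sum_k\lambda_k^*\,\EE_k\sum_lf_lA_{a_l}\qquad\text{and}\qquad\sum_k\lambda_k^*\,\EE_k\sum_{l>N}m_{a_l}.
\]
The next lemma turns profiles into timetables; see Appendix~\ref{app:lemmas} for the proofs of both lemmas in this section.

\begin{lemma}\label{lem:table}
Let $\varepsilon\in(0,\frac12)$ and $\rho=(1-\varepsilon)^2$. There are $N$ and $\delta\in(0,1)$, with $(N+2)\delta\le\min_kd_k$, for which every timetable has express load at most $\frac14$ and the following holds. For some vector $w^0$, every $y\in\cY$ has a nominal timetable with finitely many release ages such that
\begin{itemize}
\item[a)] $B\bar w=\rho\,w(y)+w^0$;
\item[b)] $\PP_k(f_{\mathrm{last}}+\delta\le d_k)=1$ for all $k$;
\item[c)] $\lambda_k^*\,\PP_k(f_{\mathrm{last}}+\delta>s)\le q_k(y,s)+\varepsilon\lambda_k^*$ for all $k$ and $s\ge\varepsilon$.
\end{itemize}
\end{lemma}

To shift work between servers, we use one more rule for each activity $a$, called \emph{detour} $a$. It follows the nominal rule, except that it uses $a$ at the first visit to class $j(a)$. Its release ages are $f_l=\delta\min(l,N+1)$. Let $\phi_a>0$ be the probability that this visit takes place.

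\subsection{Scheduling}

Each server processes regular steps in the order of their release. Express steps have preemptive priority and are served first-come-first-served among themselves. A server idles only when no released step is available to it. Thus it has at most two unfinished services.

\begin{lemma}\label{lem:queue}
Suppose that each regular step, and the first express step of each order, is available from its release time. Let $\theta>0$. Suppose that in every subinterval of $[0,T]$, of length $u$ say, the work released for any one server is at most $u+\theta$, and the total express work released is at most $u/2+\theta$. Then at no time in $[0,T]$ is a step unfinished more than $6\theta$ after its release.
\end{lemma}

If $6\theta<\delta/\sqrt n$, then every regular step ends before the next step of its order is released. The availability assumed in the lemma then holds automatically.

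\subsection{Periodic Review}\label{sec:review}

Fix a Brownian control with $J<\infty$, a horizon $T>1$, and $\varepsilon\in(0,\frac12)$. Take $\rho$, $N$ and $\delta$ from Lemma~\ref{lem:table}. To match the factor $\rho$ in that lemma, put $c=\max_i|(\hat Ax)_i|$ and replace $(\xi,y,\zeta,U,L)$ by
\begin{equation}\label{eq:rescale}
\begin{gathered}
\rho\xi(t/\rho^2)-(\rho^{-1}-1)\gamma t,\qquad y(t/\rho^2),\qquad\rho^{-1}\zeta(t/\rho^2),\\
\rho U(t/\rho^2)+(\rho^{-1}-1)c\lambda^*t,\qquad\rho L(t/\rho^2)+(\rho^{-1}-1)B(\hat Ax+c\one)t.
\end{gathered}
\end{equation}
The new $\xi$ has the same drift and covariance. By \eqref{eq:facts}, the new processes satisfy \eqref{eq:state} with $\rho\,w(y(t))$ on the left.

Divide $[0,T]$ into periods $[t_\nu,t_{\nu+1})$, where $t_\nu=\nu\Delta$. Partition $\RR^{p'}$ into finitely many cells, each with positive probability and null boundary under the law of $\xi(\Delta)$. Let $\mathcal G$ be the finite $\sigma$-field generated by the cells that contain the increments of $\xi$ over the periods. For each process $X$ among $y,\xi,\Theta,U,L$, define
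\[
X^{(\nu)}=\EE\Big[\frac1\Delta\int_{t_\nu}^{t_{\nu+1}}X(t)\,dt\ \Big|\ \mathcal G\Big],\qquad X^{(\nu)}=0\ \text{ for }\nu<0.
\]
The averages of $\Theta$ and $U$ are integrable because $J<\infty$, and that of $L$ is integrable by \eqref{eq:state}. Later increments of $\xi$ are independent of the past, so $X^{(\nu)}$ is a function of the cells of periods $0,\dots,\nu$. By convexity, $y^{(\nu)}\in\cY$, $U^{(\nu)}\ge U^{(\nu-1)}$ and $L^{(\nu)}-L^{(\nu-1)}\in\cK$. Moreover,
\begin{equation}\label{eq:discrete}
\rho\,w(y^{(\nu)})=\xi^{(\nu)}+B\tilde M(\Theta^{(\nu)}-U^{(\nu)})+L^{(\nu)}.
\end{equation}

In the $n$th system the manager uses a pricing rate $\zeta^n$, an outsourcing rate $u\ge0$ and a detour rate $\kappa\ge0$, all constant within periods. Let $\mathcal I^n(t)$ be $\sqrt n$ times the difference between the total work vector of the orders admitted by time $t$ and $t\one$. The noise is
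\begin{equation}\label{eq:beta}
\beta^n(t)=\mathcal I^n(t)-\int_0^t\big(\tilde M(\zeta^n-u)+D\kappa\big).
\end{equation}
She evaluates the functions $X^{(\nu)}$ at the cells that contain the increments of $B\beta^n$. Let $\bar w^{(\nu)}$ be the held work of the timetable that Lemma~\ref{lem:table} gives for $y^{(\nu)}$. With $B^+$ a right inverse of $B$, put $\beta^{(\nu)}=0$ for $\nu<0$ and
\begin{align}
\beta^{(\nu)}&=\beta^n(t_{\nu+1})+B^+\big(\xi^{(\nu)}-B\beta^n(t_{\nu+1})\big),\qquad\nu\ge0,\nonumber\\
\hat L^{(\nu)}&=\bar w^{(\nu)}-\bar w^{(-1)}-\beta^{(\nu)}-\tilde M(\Theta^{(\nu)}-U^{(\nu)}).\label{eq:Lhat}
\end{align}
Lemma~\ref{lem:table}(a) and \eqref{eq:discrete} give $B\hat L^{(\nu)}=L^{(\nu)}$. Since $\ker B\subset D\RR_+^{\cA}$, the increments of $\hat L^{(\nu)}$ lie in $\RR^p_+ +D\RR_+^{\cA}$. The rates for period $\nu+2$ are defined by
\begin{equation}\label{eq:rates}
\zeta^n=\frac{\Theta^{(\nu)}-\Theta^{(\nu-1)}}\Delta,\qquad u=\frac{U^{(\nu)}-U^{(\nu-1)}}\Delta,\qquad \iota+D\kappa=\frac{\hat L^{(\nu)}-\hat L^{(\nu-1)}}\Delta,
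\end{equation}
where $(\iota,\kappa)\ge0$ has least norm. As a safeguard, she uses $\kappa=0$ if an increment of $\beta^n$ over one of the periods $0,\dots,\nu$ has norm above one. Then $\zeta^n$, $u$ and $\kappa$ are bounded uniformly in $n$.

During period $\nu+2$ the demand rate is $n\lambda^*+\sqrt n\zeta^n$, and arrivals are split by independent randomization. Orders of product $k$ are outsourced at rate $\sqrt nu_k$. Orders of product $k(a)$ are given detour $a$ at rate $\sqrt n\kappa_a/\phi_a$. Any other order arriving at time $t$ gets the timetable of $y^{(\nu)}$ with probability $(t-t_{\nu+2})/\Delta$, and that of $y^{(\nu-1)}$ otherwise. All of this is feasible for large $n$.

The manager abandons the scheme at time $T$, or earlier if a step is still unfinished $\delta/\sqrt n$ after its release. From then on she uses nominal prices, outsources nothing, and schedules in any admissible way. Until then, for large $n$, the orders of period $\nu$ are finished before period $\nu+2$ begins, so the policy uses only observed quantities. In the proof, $T\to\infty$ and $\varepsilon,\Delta\to0$ slowly with $n$, and the probability of abandoning the scheme early tends to zero.

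\section{Examples}\label{sec:examples}

\textit{An optional operation.} A single product with $\lambda^*=d=1$ visits class 1, then class 2 with probability $\frac12$, and then class 3. By \eqref{eq:Z},
\[
\cZ=\{z\ge0:\ z_1+2z_2\le1,\ z_1+z_2+z_3\le1\}.
\]
Little's law gives only the second inequality. The snapshot principle for first-come-first-served buffers \citep{Reiman} would suggest the single inequality $z_1+2z_2+z_3\le1$. The correct set lies strictly between these two.

\textit{A rare, long repair.} There is one server and one product, with $\lambda^*=1$, $\gamma=0$, exponential services and no delay costs. Every order needs a service of mean $\frac12$. With probability $\theta<\frac12$ it then needs a repair of mean $1/(2\theta)$. Here $M=(1,1/(2\theta))$ and $\Gamma=1+1/(2\theta)$. Proposition~\ref{prop:space} gives $\cW=[0,d]$, whereas $M\cZ_{\mathrm{Little}}=[0,d/(2\theta)]$.

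Let $V_b$ be the value of \eqref{eq:EWF} with state space $[0,b]$. Put $\vartheta=\sqrt{2r/\Gamma}$ and $f(w)=\alpha\cosh(\vartheta w)/(\vartheta\sinh\vartheta b)$. Then $\frac12\Gamma f''=rf$, and $f'$ increases from $0$ to $\alpha$ on $[0,b]$, so that $f'\zeta+H\zeta^2\ge-\alpha^2/(4H)$. It\^o's formula gives
\[
\frac{\alpha}{\vartheta\sinh\vartheta b}-\frac{\alpha^2}{4Hr}\le V_b\le\frac{\alpha}{\vartheta\sinh\vartheta b},
\]
where the upper bound is the cost of two-sided reflection at nominal prices. As $\theta\to0$ we have $\vartheta\sim2\sqrt{r\theta}$. Thus the true limiting cost $V_d$ tends to infinity, while the prediction $V_{d/(2\theta)}$ from Little's law tends to zero.

\section{Concluding Remarks}

We have identified the heavy traffic limit of throughput time control in open networks with random and discretionary routing, under a unique nominal plan. The resulting workload problem has the form studied by \citet{AtaLi}: drift and singular controls on a polytope. Routing changes the polytope and the pushing directions, and delay costs add a convex running cost.

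Several questions remain. Our policy is obtained by a diagonal argument, so the proof does not say how to tune it for a given $n$. With several nominal plans, the choice of plan would affect both the covariance and the available profiles. If many services could be left unfinished, the manager could hold work in partly served orders, and the profiles would have to record attained service. We have not treated these cases.

\begin{thebibliography}{99}\small
\bibitem[Andrews et~al.(2000)]{Andrews} Andrews M, Fern\'andez A, Harchol-Balter M, Leighton T, Zhang L (2000) General dynamic routing with per-packet delay guarantees of $O(\text{distance}+1/\text{session rate})$. \emph{SIAM J. Comput.} 30:1594--1623.
\bibitem[Ata(2006)]{Ata06} Ata B (2006) Dynamic control of a multiclass queue with thin arrival streams. \emph{Oper. Res.} 54:876--892.
\bibitem[Ata et~al.(2026)]{AGHS} Ata B, Guang J, Harrison JM, Si N (2026) Diffusion-based policies for dynamic control of stochastic processing networks. arXiv:2608.14289.
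\bibitem[Ata et~al.(2024)]{AHS} Ata B, Harrison JM, Si N (2024) Singular control of (reflected) Brownian motion: A computational method suitable for queueing applications. arXiv:2312.11823.
\bibitem[Ata and Li(2026)]{AtaLi} Ata B, Li C (2026) Dynamic control of a make-to-order manufacturing system under throughput time constraints: An effective computational method in the high-dimensional case. arXiv:2610.24096.
\bibitem[Ata and Olsen(2009)]{AO} Ata B, Olsen TL (2009) Near-optimal dynamic lead-time quotation and scheduling under convex-concave customer delay costs. \emph{Oper. Res.} 57:753--768.
\bibitem[Bertsekas and Shreve(1978)]{BS} Bertsekas DP, Shreve SE (1978) \emph{Stochastic Optimal Control: The Discrete Time Case} (Academic Press).
\bibitem[Budhiraja and Ghosh(2006)]{BG06} Budhiraja A, Ghosh AP (2006) Diffusion approximations for controlled stochastic networks: An asymptotic bound for the value function. \emph{Ann. Appl. Probab.} 16:1962--2006.
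\bibitem[Budhiraja and Ghosh(2012)]{BG12} Budhiraja A, Ghosh AP (2012) Controlled stochastic networks in heavy traffic: Convergence of value functions. \emph{Ann. Appl. Probab.} 22:734--791.
\bibitem[{\c C}elik and Maglaras(2008)]{CM} {\c C}elik S, Maglaras C (2008) Dynamic pricing and lead-time quotation for a multiclass make-to-order queue. \emph{Management Sci.} 54:1132--1146.
\bibitem[El~Karoui and Meziou(2008)]{EKM} El Karoui N, Meziou A (2008) Max-plus decomposition of supermartingales and convex order. Application to American options and portfolio insurance. \emph{Ann. Probab.} 36:647--697.
\bibitem[Ethier and Kurtz(1986)]{EK} Ethier SN, Kurtz TG (1986) \emph{Markov Processes: Characterization and Convergence} (Wiley).
\bibitem[Gassiat et~al.(2021)]{GOZ} Gassiat P, Oberhauser H, Zou CZ (2021) A free boundary characterisation of the Root barrier for Markov processes. \emph{Probab. Theory Related Fields} 180:33--69.
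\bibitem[Harrison(1988)]{H88} Harrison JM (1988) Brownian models of queueing networks with heterogeneous customer populations. \emph{Stochastic Differential Systems, Stochastic Control Theory and Applications} (Springer), 147--186.
\bibitem[Harrison(2000)]{H00} Harrison JM (2000) Brownian models of open processing networks: Canonical representation of workload. \emph{Ann. Appl. Probab.} 10:75--103.
\bibitem[Harrison and Van~Mieghem(1997)]{HVM} Harrison JM, Van Mieghem JA (1997) Dynamic control of Brownian networks: State space collapse and equivalent workload formulations. \emph{Ann. Appl. Probab.} 7:747--771.
\bibitem[Hoffman(1952)]{Hoffman} Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49:263--265.
\bibitem[Huang et~al.(2015)]{HCM} Huang J, Carmeli B, Mandelbaum A (2015) Control of patient flow in emergency departments, or multiclass queues with deadlines and feedback. \emph{Oper. Res.} 63:892--908.
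\bibitem[Kruk et~al.(2004)]{KLSY} Kruk {\L}, Lehoczky J, Shreve S, Yeung SN (2004) Earliest-deadline-first service in heavy-traffic acyclic networks. \emph{Ann. Appl. Probab.} 14:1306--1352.
\bibitem[Maglaras and Van~Mieghem(2005)]{MVM} Maglaras C, Van Mieghem JA (2005) Queueing systems with leadtime constraints: A fluid-model approach for admission and sequencing control. \emph{Eur. J. Oper. Res.} 167:179--207.
\bibitem[Mandelbaum and Stolyar(2004)]{MS} Mandelbaum A, Stolyar AL (2004) Scheduling flexible servers with convex delay costs: Heavy-traffic optimality of the generalized $c\mu$-rule. \emph{Oper. Res.} 52:836--855.
\bibitem[Plambeck et~al.(2001)]{PKH} Plambeck E, Kumar S, Harrison JM (2001) A multiclass queue in heavy traffic with throughput time constraints: Asymptotically optimal dynamic controls. \emph{Queueing Systems} 39:23--54.
\bibitem[Reiman(1982)]{Reiman} Reiman MI (1982) The heavy traffic diffusion approximation for sojourn times in Jackson networks. \emph{Applied Probability--Computer Science: The Interface}, vol.~2 (Birkh\"auser), 409--421.
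\bibitem[Rost(1971)]{Rost71} Rost H (1971) The stopping distributions of a Markov process. \emph{Invent. Math.} 14:1--16.
\bibitem[Rost(1976)]{Rost76} Rost H (1976) Skorokhod stopping times of minimal variance. \emph{S\'eminaire de Probabilit\'es X} (Springer), 194--208.
\bibitem[Rubino and Ata(2009)]{RA} Rubino M, Ata B (2009) Dynamic control of a make-to-order, parallel-server system with cancellations. \emph{Oper. Res.} 57:94--108.
\bibitem[Singh and Kumar(2019)]{SK} Singh R, Kumar PR (2019) Throughput optimal decentralized scheduling of multihop networks with end-to-end deadline constraints: Unreliable links. \emph{IEEE Trans. Automat. Control} 64:127--142.
\bibitem[Stolyar(2003)]{Stolyar} Stolyar AL (2003) Control of end-to-end delay tails in a multiclass network: LWDF discipline optimality. \emph{Ann. Appl. Probab.} 13:1151--1206.
\bibitem[Van~Mieghem(1995)]{VM} Van Mieghem JA (1995) Dynamic scheduling with convex delay costs: The generalized $c\mu$ rule. \emph{Ann. Appl. Probab.} 5:809--833.
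\bibitem[Zhang and Ferrari(1994)]{ZF} Zhang H, Ferrari D (1994) Rate-controlled service disciplines. \emph{J. High Speed Networks} 3:389--412.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Derivations and Proofs}

\subsection{Preliminaries}\label{app:prelim}

Follow one order under any nonanticipating routing. By Assumption~\ref{as:open}, the number of steps taken plus the value of $\psi$ at the current class (zero after exit) is a supermartingale. So the conditional mean of the number of remaining steps never exceeds $\max_j\psi_j$. Repeated use of Markov's inequality shows that the number of steps has a geometric tail, uniformly over all ways of routing. In particular, the work vector $\omega=\sum_l\sigma_lA_{a_l}$ has a uniformly bounded second moment.

For a service of type $a$, put $\Xi=(\sigma-1)A_a+M(\chi-P_a)$. Given the past, $\Xi$ has mean zero and covariance $C_a$. The definition of $D$ gives
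\begin{equation}\label{eq:onestep}
\sigma A_a+M\chi-Me_{j(a)}=D_a+\Xi .
\end{equation}
Summing along the route of a product $k$ order, we obtain
\begin{equation}\label{eq:omega}
\omega=\tilde M_k+\sum_lD_{a_l}+\sum_l\Xi_l .
\end{equation}
By \eqref{eq:facts}, the mean of $\omega$ is $\tilde M_k$ under a nominal timetable and $\tilde M_k+\phi_aD_a$ under detour $a$. A nominal timetable uses only basic activities, for which $BD_a=0$. Hence \eqref{eq:omega} and \eqref{eq:Gamma} give
\begin{equation}\label{eq:samecov}
\sum_k\lambda_k^*\,\EE_k[B\omega\omega'B']=\Gamma\qquad\text{for every nominal timetable.}
\end{equation}

Finally, $\cW$ has nonempty interior. Indeed, let $v$ be a small positive multiple of $G\one$. Then $Rv>0$, and $0<v_a<x_a$ for basic $a$, while $v_a=0$ otherwise. Every nearby vector $v'$ supported on the basic activities gives a profile $v'1\{s<\min_kd_k\}$. Since $Ax=\one$, every server has a basic activity. So $BA$ maps the basic coordinates onto $\RR^{p'}$, which proves the claim.

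\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:lower}

Put $\bar d=1+\max_kd_k$. For bookkeeping, we move an order to its next class, or out of the network, at the moment its service starts. Let $Q^n$ be the resulting queue length vector, and let $Z^n=Q^n/\sqrt n$. Let $\mathcal F^n_t$ contain the history up to time $t$, including the draws of all services started by then.

Write $\mathcal N^n$ for the arrival counts, $S^n$ for the numbers of started services, and $I^n$ for the idleness. Put $U^n=O^n/\sqrt n$ and $\Theta^n(t)=\int_0^t\zeta^n$. The symbol $\sum_{\le t}$ denotes a sum over the services started by time $t$.

\textit{Step 1: The state equation.} Demand rates are $O(n)$, so Appendix~\ref{app:prelim} gives $\EE|S^n(t)|\le Cnt$. For every $b>0$,
\[
\EE\max\nolimits_{\le t}\sigma^2\le b^2+Cnt\max_a\EE[\sigma^2;\sigma>b].
\]
Hence $\EE\max_{\le t}\sigma^2=o(n)$. Since boundedly many services are unfinished,
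\begin{equation}\label{eq:busy}
n^{-1/2}\sum\nolimits_{\le t}\sigma A^n_a=\sqrt n\,(t\one-I^n(t))+o_P(1),
\end{equation}
uniformly on bounded intervals. Counting orders gives
\begin{equation}\label{eq:count}
Q^n(t)=E\big(\mathcal N^n(t)-O^n(t)\big)-RS^n(t)+\sum\nolimits_{\le t}(\chi-P_a).
\end{equation}
Multiply \eqref{eq:count} by $M/\sqrt n$, and use \eqref{eq:onestep}, \eqref{eq:busy} and $\tilde M\lambda^*=\one$. The result is
\begin{equation}\label{eq:prestate}
MZ^n=\hat\xi^n+\gamma^n+\tilde M(\Theta^n-U^n)+\sqrt n\,I^n+n^{-1/2}DS^n+o_P(1),
\end{equation}
where
\[
\hat\xi^n(t)=n^{-1/2}\Big[\tilde M\Big(\mathcal N^n(t)-\int_0^t\lambda^n\Big)+\sum\nolimits_{\le t}\Xi\Big],\qquad
\gamma^n(t)=n^{-1/2}\sum\nolimits_{\le t}\sigma(A^n_a-A_a).
\]
The process $\hat\xi^n$ is an $\mathcal F^n$-martingale with $\sup_n\EE|\hat\xi^n(t)|^2<\infty$.

\textit{Step 2: Tightness.} By Assumption~\ref{as:demand}, $\Pi(\lambda^*)-\Pi(\lambda)$ is at least a positive multiple of $|\lambda-\lambda^*|^2$ near $\lambda^*$. Concavity and the boundedness of $\mathcal L$ extend this to all of $\mathcal L$. Since $J^n$ is bounded, so are $\EE\int_0^t|\zeta^n|^2$ and $\EE|U^n(t)|$. Thus $\Theta^n$ is tight in the space of continuous paths, and $\mathcal N^n(t)-O^n(t)=n\lambda^*t+O_P(\sqrt n)$.

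By compliance, with probability tending to one, all orders present at time $t$ arrived within the last $\bar d/\sqrt n$ time units. So $Z^n(t)=O_P(1)$. Now \eqref{eq:count} and \eqref{eq:busy} give
\begin{equation}\label{eq:nearplan}
RS^n(t)=ntE\lambda^*+O_P(\sqrt n),\qquad AS^n(t)=n(t\one-I^n(t))+O_P(\sqrt n).
\end{equation}
By the theorem of \citet{Hoffman}, the distance from a point to the solution set of a consistent linear system is at most a constant times its largest violation, and the constant depends only on the matrix. Assumption~\ref{as:ht} therefore gives $S^n(t)=ntx+O_P(\sqrt n)$. Hence $S^n_a(t)/\sqrt n$ is tight for nonbasic $a$, and $\sqrt nI^n(t)$ is tight by \eqref{eq:nearplan}. By monotonicity, $S^n(t)/n\to xt$ in probability, uniformly on bounded intervals. It follows that $\gamma^n(t)\to\hat Axt$ in the same sense.

Next, $\hat\xi^n\hat\xi^{n\prime}-C^n$ is a martingale, where
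\[
C^n(t)=\frac1n\Big[\sum_k\tilde M_k\tilde M_k'\int_0^t\lambda^n_k+\sum_aS_a^n(t)C_a\Big].
\]
We have $BC^n(t)B'\to\Gamma t$ in probability. On bounded intervals, the largest jump of $C^n$ and the largest squared jump of $\hat\xi^n$ tend to zero in mean, by Step~1. These are the hypotheses of the martingale central limit theorem \citep[Theorem 7.1.4]{EK}. So $\xi^n=B(\hat\xi^n+\gamma^n)$ converges weakly to a Brownian motion $\xi$ with drift $\gamma$ and covariance $\Gamma$.

\textit{Step 3: Passing to the limit.} Let $nX^n_a(t,s)$ be the number of type $a$ services that are started at age at most $s/\sqrt n$ on orders admitted by time $t$. Then $X^n_a$ is the distribution function of a random measure on $[0,\infty)^2$, and
\[
nX^n_a(t,s)\le S^n_a(t+s/\sqrt n).
\]
For $s>d_{k(a)}$, compliance also gives $nX^n_a(t,s)\ge S^n_a(t)$ with probability tending to one.

View $X^n$, $U^n$, $\sqrt nI^n$ and the nonbasic components of $S^n/\sqrt n$ as random measures with the vague topology. They are tight. Along a subsequence they converge in law, jointly with $(\xi^n,\Theta^n)$. Denote the limits of $X^n$, $U^n$ and $\Theta^n$ by $X$, $U$ and $\Theta$. Since $BD_a=0$ for basic $a$, the process $B(\sqrt nI^n+DS^n/\sqrt n)$ has a right-continuous limit $L$, whose initial value and increments lie in $\cK$. The two bounds on $X^n$ and right-continuity give
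\begin{equation}\label{eq:marginal}
X_a(t,s)=x_at\qquad\text{for }s\ge d_{k(a)}.
\end{equation}
In particular, $X^n(t,s)$ converges jointly to $X(t,s)$ for every $t$ and every $s$ outside a fixed countable set.

Give the limit the completed, right-continuous filtration generated by these objects, with $X(t,\cdot)$ observed at time $t$. Fix $t_1<t_2<t_3$. Let $\varphi$ be a bounded continuous function of finitely many values of $(\xi,\Theta)$ on $[0,t_1]$ and of finitely many integrals of the measures against continuous, compactly supported functions that vanish after time $t_1$. Its prelimit version $\varphi^n$ is $\mathcal F^n_{t_2}$-measurable for large $n$, so
\[
\EE\big[\varphi^n\,(\hat\xi^n(t_3)-\hat\xi^n(t_2))\big]=0.
\]
The second moment bound lets us pass to the limit. By continuity, $\xi(t)-\gamma t$ is a martingale for the limit filtration. By L\'evy's theorem, $\xi$ is a Brownian motion for that filtration.

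\textit{Step 4: The profiles.} Let $nq^n_j(t,s)$ be the number of orders admitted by time $t$ that are in class $j$ at age $s/\sqrt n$. As in \eqref{eq:count},
\[
q^n(t,s)=n^{-1}E\big(\mathcal N^n(t)-O^n(t)\big)-RX^n(t,s)+\epsilon^n(t,s),
\]
where $n\epsilon^n(t,s)$ is the sum of $\chi-P_a$ over the services counted in $X^n(t,s)$. Whether a service is counted is decided before its outcome is drawn. The terms are therefore orthogonal, and $\EE|\epsilon^n(t,s)|^2=O(1/n)$, uniformly for $s\le\bar d$. Thus $q^n(t,s)$ converges to $RY(t,s)$ outside the countable set, where
\[
Y(t,s)=xt-X(t,s).
\]
The integrals over $s\in[0,\bar d]$ converge as well.

Since $q^n(t,s)$ is nondecreasing in $t$, so is $RY(t,s)$. Together with \eqref{eq:marginal} and the fact that $X$ is a measure, this shows that
\[
\frac{Y(t_2,\cdot)-Y(t_1,\cdot)}{t_2-t_1}\in\cY\qquad\text{for all }t_1<t_2.
\]
So $t\mapsto Y(t,\cdot)$ is an adapted Lipschitz path in a separable Hilbert space, and it is the integral of its derivative. Let $y(t)$ be its left derivative where this exists, and zero elsewhere. Then $y$ is progressively measurable with values in $\cY$.

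Now compare $\int_0^tZ^n(u)\,du$ with $\int_0^{\bar d}q^n(t,s)\,ds$. Both equal $n^{-1/2}$ times a total time spent in each class by the orders admitted by time $t$. The first counts time up to $t$, and the second counts time up to age $\bar d/\sqrt n$. By compliance, with probability tending to one, they differ in each coordinate by at most $\bar d\sum_jZ_j^n(t)/\sqrt n=o_P(1)$. Multiply \eqref{eq:prestate} by $B$, integrate over $[0,t]$, and pass to the limit. We obtain
\[
\int_0^tw(y(u))\,du=\int_0^t\big(\xi+B\tilde M(\Theta-U)+L\big)(u)\,du\qquad\text{for all }t,
\]
which gives \eqref{eq:state}.

\textit{Step 5: The costs.} The functions $\pi^n$ are convex and converge locally uniformly to $\zeta'H\zeta$. For a grid $t_\nu=\nu\Delta$, Jensen's inequality gives
\[
\int_0^\infty e^{-rt}\pi^n(\zeta^n)\,dt\ge\sum_\nu e^{-rt_{\nu+1}}\Delta\,\pi^n\Big(\frac{\Theta^n(t_{\nu+1})-\Theta^n(t_\nu)}\Delta\Big).
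\]
By Fatou's lemma, the expectation of the corresponding quadratic sum for $\Theta$ is at most the lower limit of the pricing costs. These sums increase under dyadic refinement. By monotone convergence their supremum is almost surely finite. Hence $\Theta$ is absolutely continuous, with a progressively measurable density $\zeta$, and the supremum equals $\int e^{-rt}\zeta'H\zeta\,dt$. The map $U\mapsto\int e^{-rt}\alpha\cdot dU$ is vaguely lower semicontinuous. So $(y,\zeta,U,L)$ is a Brownian control with $J\le\liminf J^n$.

An order that is still in some class at age $s'/\sqrt n$ has $\sqrt n\tau_o>s'$. So, for $s'>s$,
\[
F^n_k(s)\ge\EE\sum_\nu e^{-rt_{\nu+1}}\big|q^n(t_{\nu+1},s')-q^n(t_\nu,s')\big|_k .
\]
We may assume that $s<d_k$, since $F_k$ vanishes from $d_k$ on. Take $s'<\bar d$ outside the countable set and apply Fatou's lemma. Then let $\Delta\to0$ and $s'\downarrow s$. This gives $\liminf F^n_k(s)\ge F_k(s)$.\qed

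\subsection{Proofs of Lemmas~\ref{lem:table} and~\ref{lem:queue}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
We first realize a profile $y$ approximately. For $b=0,1,\dots$, put $x^b=y((b-1)\delta)-y(b\delta)$ and $z^b=Ry(b\delta)$, with the conventions $y(-\delta)=x$ and $z^{-1}=E\lambda^*$. These vectors are nonnegative, and $z^{b-1}=z^b+Rx^b$.

Let an order pass through stages $b=0,1,\dots$. Put $\varphi^b_j=z^b_j+\sum_{a:\,j(a)=j}x^b_a$. In class $j$ and stage $b$, the order takes activity $a$ with probability $x^b_a/\varphi^b_j$ and remains in that stage. Otherwise, and always if $\varphi_j^b=0$, it moves to stage $b+1$ without a service. The identity $z^{b-1}=z^b+Rx^b$ can be written as
\[
\varphi^b=z^{b-1}+\sum_ax^b_aP_a .
\]
This is the traffic equation of stage $b$, which has a unique solution by Assumption~\ref{as:open}. By induction on $b$, a cohort $\lambda^*$ receives on average $x^b$ services in stage $b$ and leaves that stage with mean content $z^b$. Since $z^b=0$ for large $b$ and $\sum_bx^b=x$, the routing is nominal.

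Give each step taken in stage $b$ the raw age $(b-1)^+\delta$, and let $\hat f_l$ be the raw age of step $l$. If $\hat f_{\mathrm{last}}>s$, then the order survived the first stage $b$ with $b\delta>s$. Therefore
\begin{equation}\label{eq:raw}
\lambda_k^*\,\PP_k(\hat f_{\mathrm{last}}>s)\le q_k(y,s),\qquad s\ge0,
\end{equation}
and in particular $\hat f_{\mathrm{last}}\le d_k$. Define the timetable $\mathsf t(y)$ by
\[
f_l=(1-\varepsilon)\hat f_{l'}+l'\delta,\qquad l'=\min(l,N+1).
\]
We require $(N+2)\delta\le\varepsilon\min(\varepsilon,d_1,\dots,d_K)$. Then $f_{\mathrm{last}}+\delta\le(1-\varepsilon)\hat f_{\mathrm{last}}+\varepsilon\min(\varepsilon,d_k)$. By \eqref{eq:raw}, $\mathsf t(y)$ satisfies (b), and it satisfies (c) without the term $\varepsilon\lambda_k^*$.

The sum $\sum_b(b-1)^+\delta\,x^b$ is within $\delta x$ of $\int y$. The terms $l'\delta$ add $O(\delta)$ to the held work, because the number of steps has a bounded second moment. Replacing $l$ by $l'$ affects only express steps, whose mean number tends to zero as $N\to\infty$. All of these bounds are uniform in $y$. Given $\eta>0$, we can therefore take $N$ large and then $\delta$ small so that every express load is at most $\frac14$ and
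\[
B\bar w(\mathsf t(y))=(1-\varepsilon)w(y)+\epsilon(y),\qquad\sup_{y\in\cY}|\epsilon(y)|\le\eta .
\]

It remains to cancel $\epsilon(y)$. Since $\cW$ has nonempty interior, there are profiles $y_0,\dots,y_{p'}$ with affinely independent workloads. Let $w^c$ be the barycenter of these workloads. For small $\eta$, the simplex with vertices $B\bar w(\mathsf t(y_i))$ contains a ball around $(1-\varepsilon)w^c$ whose radius does not depend on $\eta$. Decreasing $\eta$, we may assume that it contains
\[
(1-\varepsilon)w^c-(1-\varepsilon)\epsilon(y)/\varepsilon
\]
for every $y$. So some mixture of the timetables $\mathsf t(y_i)$ has this value of $B\bar w$. Use that mixture with probability $\varepsilon$, and $\mathsf t(y)$ otherwise. The result is nominal and satisfies (b) and (c). It satisfies (a) with $w^0=\varepsilon(1-\varepsilon)w^c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:queue}]
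Whenever released express work is unfinished, at least one server is working on it. If such a busy period has lasted $u$ time units, the unfinished express work is at most $(u/2+\theta)-u$. So it never exceeds $\theta$, and the busy period lasts at most $2\theta$. This settles the express steps.

Consider a regular step released at time $t$ and unfinished at time $t'\le T$. Let $t_0\le t$ be the start of the current interval in which its server has had unfinished regular work. The server is busy throughout $[t_0,t']$. It works only on steps released for it in $[t_0,t]$, on express work left from before $t_0$, and on express work released in $(t,t']$. Hence
\[
t'-t_0\le(t-t_0+\theta)+\theta+\big((t'-t)/2+\theta\big),
\]
so that $t'-t\le6\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:upper}

Fix $\varepsilon_0\in(0,\frac12)$, and choose $T\ge1+1/\varepsilon_0$ with $e^{-r(T-1)}\le\varepsilon_0$. Consider the contributions of $[0,T]$ to the cost and to the tails of the rescaled control \eqref{eq:rescale}. By a change of variables, they are at most
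\[
e^{r(\rho^{-2}-1)T}J+(\rho^{-1}-1)\,c\,\alpha\cdot\lambda^*/r\qquad\text{and}\qquad e^{r(\rho^{-2}-1)T}F_k(s).
\]
Choose $\varepsilon\le\varepsilon_0$ so that these are at most $J+\varepsilon_0$ and $F_k(s)+\varepsilon_0$, for all $k$ and $s$. This fixes $N$ and $\delta$. Put $\eta=\delta/100$. We choose $\Delta$ and the cells in Step~2.

We analyze an auxiliary system. In it, all the steps of an order, with their durations and outcomes, are drawn at admission. The review rules are applied on all of $[0,T]$, and steps are available as in Lemma~\ref{lem:queue}. The real policy never consults a draw before the corresponding service ends, so we can run it on the same draws. As long as no step is unfinished $\delta/\sqrt n$ after its release, the spacing of the release times makes steps available in the real system too. Thus the two systems agree until the scheme is abandoned.

\textit{Step 1: The noise.} Condition on all draws for the orders admitted before $t_\nu$. The orders admitted in period $\nu$ then form a marked Poisson process. Its parameters consist of two timetables from a finite list and the bounded vectors $\zeta^n,u,\kappa$. By the means computed in Appendix~\ref{app:prelim}, the compensator of $\mathcal I^n$ has density
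\[
\tilde M(\zeta^n-u)+D\kappa+\hat Ax+o(1).
\]
So $\beta^n$ has drift $\hat Ax+o(1)$. Its covariance density is $\sum_k\lambda_k^*\EE_k[\omega\omega']+o(1)$, computed for the current mixture of the two timetables. Lindeberg's condition holds because there are finitely many rules, each with a finite second moment. All of this is uniform in the parameters. The functional central limit theorem, applied period by period, now gives three facts.

First, by \eqref{eq:samecov}, the increments of $B\beta^n$ over the periods converge jointly in law to those of $\xi$. Since the cells have null boundaries, the probabilities of all cell sequences converge too.

Second, the limiting drift and covariance densities are bounded by constants that depend only on the network. By the Gaussian maximal inequality, for small $\Delta$,
\begin{equation}\label{eq:osc}
\limsup_n\PP\big(\beta^n\text{ oscillates by more than }\eta\text{ in some period}\big)\le C\,\frac T\Delta\,e^{-\eta^2/(C\Delta)},
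\end{equation}
where $C$ depends neither on $\Delta$ nor on the cells.

Third, for each of the finitely many release ages $f$, let $\mathcal I^n_f(t)$ be $\sqrt n$ times the work with release age $f$ that is brought by the orders admitted by time $t$. Then $\mathcal I^n_f$ minus its compensator is tight with continuous limits. The same is true of its express part.

\textit{Step 2: Choice of the period and the cells.} Let $g_\nu$ be the increment of $\xi$ over period $\nu$, and let $\hat g_\nu=\EE[g_\nu\mid\mathcal G]$. Given all the increments, the conditional mean of $\xi$ is its linear interpolation. Hence $\xi^{(\nu)}=\sum_{l<\nu}\hat g_l+\hat g_\nu/2$, and
\[
\max_\nu|\xi^{(\nu)}-\xi(t_{\nu+1})|\le\sum_\nu|\hat g_\nu-g_\nu|+\tfrac12\max_\nu|g_\nu|.
\]
Choose $\Delta$ so small that the right side of \eqref{eq:osc} is at most $\varepsilon_0/3$ and $\PP(\|B^+\|\max_\nu|g_\nu|\ge\eta)\le\varepsilon_0/3$. Then choose the cells so fine that $\PP(\|B^+\|\sum_\nu|\hat g_\nu-g_\nu|\ge\eta/2)\le\varepsilon_0/3$.

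Let $\Omega_n$ be the event that $\beta^n$ oscillates by at most $\eta$ in every period and that $|\beta^{(\nu)}-\beta^n(t_{\nu+1})|\le\eta$ for all $\nu\ge0$. By Step~1, $\limsup_n\PP(\Omega_n^c)\le\varepsilon_0$. On $\Omega_n$ the safeguard on $\kappa$ is never used.

\textit{Step 3: The released work.} For a sequence $X^{(\nu)}$, let $[X]$ be the function that equals $X^{(\nu)}$ at $t_{\nu+3}$ and is linear on each period. On $\Omega_n$, equations \eqref{eq:beta}--\eqref{eq:rates} give
\begin{equation}\label{eq:balance}
\mathcal I^n(t)-[\bar w](t)=\beta^n(t)-[\beta](t)-\bar w^{(-1)}-\int_0^t\iota,\qquad\text{with}\quad|\beta^n(t)-[\beta](t)|\le4\eta .
\end{equation}
The bound holds because $[\beta](t)$ is a convex combination of two vectors, each within $\eta$ of a value of $\beta^n$ at most three periods earlier.

The compensator of $\mathcal I^n_f$ has density $\sqrt n\varrho_f(t)+O(1)$, where $\varrho_f(t)=\sum_k\lambda_k^*\EE_k\sum_lA_{a_l}1\{f_l=f\}$ is computed for the current mixture. Since timetables are changed gradually, $\varrho_f$ is Lipschitz, uniformly in $n$. It is constant on the first period, and $\sum_ff\varrho_f=[\bar w]$. The scaled work that has been admitted but not released is
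\[
\mathcal H^n(t)=\sum_f\Big(\mathcal I^n_f(t)-\mathcal I^n_f\big((t-f/\sqrt n)^+\big)\Big).
\]
By the third fact in Step~1, the martingale parts of these increments vanish uniformly in probability. So, uniformly on $[0,T]$,
\begin{equation}\label{eq:held}
\mathcal H^n(t)=[\bar w](t)-\sum_f(f-\sqrt n\,t)^+\varrho_f(0)+o_P(1).
\end{equation}

Now $\mathcal I^n(t)-\mathcal H^n(t)$ is $\sqrt n$ times the difference between the work released by time $t$ and $t\one$. Suppose that $\Omega_n$ occurs and that the remainder in \eqref{eq:held} is at most $\eta$. By \eqref{eq:balance} and \eqref{eq:held}, each coordinate of $\mathcal I^n-\mathcal H^n$ is then within $5\eta$ of a nonincreasing function. This is the first bound required in Lemma~\ref{lem:queue}, with $\theta=10\eta/\sqrt n$.

For the second bound, consider an interval of length $v$. For large $n$, the express work released in it, multiplied by $\sqrt n$, is at most $\sqrt n\,v/3$ plus finitely many martingale increments over intervals of length at most $v$. These increments are uniformly $o_P(1)$ for $v\le n^{-1/4}$. For longer intervals they are uniformly $O_P(1)$, and hence below $\sqrt n\,v/6$. So the second bound holds for all intervals, with probability tending to one.

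Since $6\theta<\delta/\sqrt n$, Lemma~\ref{lem:queue} shows that the scheme is abandoned before $T$ with probability at most $2\varepsilon_0$, for large $n$. If it is not abandoned before $T$, then every order admitted by time $T-1$ satisfies
\begin{equation}\label{eq:ontime}
\sqrt n\,\tau_o\le f_{\mathrm{last}}+\delta\le d_{k_o}.
\end{equation}

\textit{Step 4: The costs.} No pricing or outsourcing cost is incurred after abandonment, so $J^n$ is at most the cost of the auxiliary system on $[0,T]$. The rates $\zeta^n$ and $u$ take finitely many values, and their laws converge by Step~1. Hence we may compute the limiting cost with the Brownian cells.

Let $\varphi_\nu(t)=(1-|t-t_\nu|/\Delta)^+$. The increments $U^{(\nu)}-U^{(\nu-1)}$ and $\Theta^{(\nu)}-\Theta^{(\nu-1)}$ are the conditional means of $\int\varphi_\nu\,dU$ and $\int\varphi_\nu\zeta\,dt$. They are applied in period $\nu+2$, which comes after the support of $\varphi_\nu$. Also, $\sum_\nu\varphi_\nu\le1$ and $\int\varphi_\nu\le\Delta$. By Jensen's inequality, the limiting cost is at most that of the rescaled control on $[0,T]$. Thus $\limsup J^n\le J+\varepsilon_0$.

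It remains to bound $F_k^n(s)$ for $s\ge\varepsilon_0$. Demand rates are at most $Cn$, with $C$ depending only on $\mathcal L$. By the choice of $T$ and the Cauchy--Schwarz inequality, the orders arriving after $T-1$ and the event of early abandonment contribute at most $C'\sqrt{\varepsilon_0}$, where $C'$ depends only on $\mathcal L$ and $r$. Detours contribute $O(n^{-1/2})$. By \eqref{eq:ontime} and Lemma~\ref{lem:table}(c), the remaining orders contribute at most
\[
\EE\int_0^Te^{-rt}q_k([y](t),s)\,dt+\varepsilon\lambda_k^*/r+O(n^{-1/2}).
\]
In the limit, $\EE\,q_k(y^{(\nu)},s)$ is the average of $\EE\,q_k(y(t),s)$ over period $\nu$. The interpolation gives $y^{(\nu)}$ a total weight of at most $\Delta$, all of it after time $t_{\nu+2}$. So the limit of the first term is at most $F_k(s)+\varepsilon_0$. The convergence is uniform in $s$, because there are finitely many cell sequences.

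We have shown that there is a constant $C''$, independent of $\varepsilon_0$, such that for all large $n$
\[
J^n\le J+2\varepsilon_0,\qquad\max_k\sup_{s\ge\varepsilon_0}\big(F^n_k(s)-F_k(s)\big)\le C''\sqrt{\varepsilon_0},
\]
and the probability that some order admitted by time $1/\varepsilon_0$ exceeds its bound is at most $2\varepsilon_0$. Letting $\varepsilon_0$ tend to zero slowly enough with $n$ completes the proof.\qed

\subsection{Proofs for Section~\ref{sec:workload}}\label{app:workload}

\begin{proof}[Proof of Theorem~\ref{thm:workload}]
The set $\cW$ lies in $\cK$ and contains a cube. Since $\tilde M\lambda^*=\one$, every direction in $\RR^{p'}$ is the sum of an element of $\cK$ and an element of $-B\tilde M\RR_+^K$. So one can jump into the cube at no cost and then reflect each coordinate at its faces. This has finite cost, and hence $V<\infty$.

We have $q_k(y,s)=\sup_{u>0}u^{-1}\int_s^{s+u}q_k(y,s')\,ds'$. So $q_k(\cdot,s)$ is lower semicontinuous on $\cY$, and by Fatou's lemma so is the objective in \eqref{eq:h}. The set $\cY$ is compact and $w(\cdot)$ is continuous. The minimum of a lower semicontinuous function over the sections of a closed set with a compact second factor is attained by a Borel selection \citep[Proposition 7.33]{BS}. Applying this selection to $W(t)$ shows that $V$ is the infimum of $J+\sum_k\int F_k\,dc_k$ over Brownian controls.

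For the lower bound, take a subsequence along which $\mathcal C^n$ converges to its lower limit, which we may assume finite. Theorem~\ref{thm:main}(i) and Fatou's lemma show that this limit is at least $V$. For the upper bound, note that the functions $F^n_k$ are uniformly bounded and that $dc_k$ is a finite measure on $(0,\infty)$. So Theorem~\ref{thm:main}(ii), applied to a nearly optimal control, gives a strictly compliant sequence with $\limsup\mathcal C^n$ arbitrarily close to $V$. A diagonal sequence attains $V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:space}]
If $y\in\cY$, then $v=\int y$ satisfies the stated inequalities. Conversely, given such a $v$, put $y_a(s)=(v_a/d_{k(a)})1\{s<d_{k(a)}\}$. This is a profile, because $R$ is block diagonal by product, and $z(y)=Rv$. Moreover, $|z(y)|_k=\int_0^{d_k}q_k(y,s)\,ds\le\lambda_k^*d_k$. With no routing choice, $R^{-1}=G\ge0$, which gives \eqref{eq:Z}.

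The set $\cZ$ is convex, contains zero, and is a Cartesian product over $k$. So it equals $\cZ_{\mathrm{Little}}$ if and only if it contains $\lambda_k^*d_ke_j$ for all $k$ and $j\in\cJ_k$. By \eqref{eq:Z} and \eqref{eq:facts}, this means that $Ge_j\le GE_k$. The $j$th coordinate of $GE_k$ is $G_{jj}$ times the probability that a new order visits $j$. The inequality therefore forces this probability to be one. Conversely, if it is one, then $GE_k-Ge_j$ is the mean vector of visits made before the first visit to $j$, which is nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stop}]
We treat one product at a time and drop the index $k$. Products and quotients of vectors are taken coordinatewise. We have $R(xv)=x\,(v-\hat Pv)$. So $R(xv)\ge0$ if and only if $v$ is superharmonic for $\hat P$. Also, the sum of the coordinates of $R(xv)$ is $\lambda^*\EE\,v(\hat X_0)$.

Let $v_s(j)$ be the value of stopping $\hat X$, started in $j$, with reward $g-s$ before it is killed and zero afterward. By the standard theory of optimal stopping for finite transient chains, $v_s$ is the least nonnegative superharmonic majorant of $g-s$, and $v_s=\max(g-s,\hat Pv_s)$. Furthermore, $\Psi(z,s)=\lambda^*\EE\,v_s(\hat X_0)$.

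Let $z(y)=z$, so that $\int_0^\infty y=xg$. The function $x^{-1}\int_s^\infty y$ is nonnegative and superharmonic. It is at least $g-s$, because $y\le x$. So it is at least $v_s$, which proves the inequality in i).

For equality, note that $s\mapsto v_s(j)$ is a supremum of affine functions with slopes in $[-1,0]$. It vanishes for $s\ge d$, since $g\le d$ by \eqref{eq:Z}. Also $v_0=g$, since $z\ge0$ makes $g$ superharmonic. Put $y(s)=-x\,\partial_s^+v_s$. This function is nonincreasing and right-continuous, lies between $0$ and $x$, and vanishes from $d$ on. Moreover, $\int_s^\infty y=xv_s$.

It remains to show that $Ry\ge0$. It suffices that $v=v_s-v_{s'}$ be superharmonic for $s<s'$. At a state $j$ where $v_{s'}=\hat Pv_{s'}$, this follows from $v_s\ge\hat Pv_s$. At any other state, $v_{s'}(j)=g(j)-s'$, and so $v(j)\ge s'-s$. Since $0\le v\le s'-s$ everywhere, $v(j)\ge\hat Pv(j)$ there too. Thus $y$ is a profile with $z(y)=z$ that gives equality for all $s$. The formula for $h$ follows from Tonelli's theorem, since $\int q\,dc=\int\mu(ds)\int_s^\infty q$.

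For ii), the function $q(y,\cdot)/\lambda^*$ is always the tail of a distribution on $[0,d]$. Its mean is $|z|/\lambda^*$, where $|z|$ is the sum of the coordinates. Conversely, let $\bar\Phi$ be such a tail. The case $z=0$ is trivial, so let $z\ne0$ and put $y(s)=\bar\Phi(s)\lambda^*R^{-1}z/|z|$. By Proposition~\ref{prop:space}, $\lambda^*dz/|z|\in\cZ$, and hence $y\le x$. So $y$ is a profile with $z(y)=z$ and $q(y,\cdot)=\lambda^*\bar\Phi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:late}]
By Theorem~\ref{thm:main}, the infimum in question is that of $J$ over the Brownian controls with $rF_k(\ell_k)\le\varepsilon_k\lambda_k^*$ for all $k$. Every profile satisfies
\[
|z(y)|_k\le\lambda_k^*\ell_k+(d_k-\ell_k)\,q_k(y,\ell_k),
\]
so that $q_k(y,\ell_k)\ge(|z(y)|_k-\lambda_k^*\ell_k)^+/(d_k-\ell_k)$. By Proposition~\ref{prop:stop}(ii), equality can be attained for every $z\in\cZ_{\mathrm{Little}}$. Take a point mass if $|z|_k\le\lambda_k^*\ell_k$, and a distribution on $\{\ell_k,d_k\}$ otherwise. The profile constructed in the preceding proof is then a Borel function of $z$, which completes the proof.
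\end{proof}

\end{document}
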